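# A SHORT CONVERGENCE PROOF FOR THE DOUBLY INEXACT INTERIOR PROXIMAL BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harada's proximal bundle method for nonsmooth convex minimization allows errors in the oracle and in the subproblem, and is stabilized by an interior proximal distance. We give a short, self-contained proof that it converges when the errors are summable and a minimizer exists. Decrease steps are handled by one telescoping sum and one Fejér-type inequality, and null steps by one passage to the limit. The original analysis uses a bound on subgradients, two auxiliary functions with three axioms, and a level-boundedness condition that appears in its proof but not in its list of assumptions. We keep only a weak form of this last condition, and we show by an example that the theorem is false without it. Primal recovery in Lagrangian relaxation follows under Harada's additional conditions on the distance.

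**Key words.** bundle method, inexact oracle, proximal distance, null step, primal recovery

**AMS subject classifications.** 90C25, 90C30

## 1. Introduction

We consider the problem
$$\text{minimize } f(x),\quad x\in\overline X, \tag{1.1}$$
where $X\subset\mathbb R^n$ is open and convex, and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous (lsc) and finite on $X$. We assume that (1.1) has a solution, and write $f^*$ for the optimal value.

A proximal bundle method minimizes a cutting-plane model of $f$ plus a term that penalizes the distance from a center. A test then decides whether the center moves to the point found (a *decrease step*) or stays (a *null step*). Harada [8] relaxed three ingredients of this scheme at once, and earlier work can be sorted by these ingredients.

The first is the model minimization, which Kiwiel [10] allowed to be approximate. The second is the oracle. Inexact cuts lying below $f$ were studied in [9, 14], and more general errors in [13], all with a quadratic stabilizer. The third is the stabilizer itself. Non-quadratic choices appear in [2, 7, 10, 12], and [8] adopts the proximal distances of Auslender and Teboulle [3]. We know of no proof other than that of [8] which covers the three relaxations together.

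The main result of [8] (Theorems 4.4 and 4.8 and Proposition 4.10 there) is global convergence under summable errors. For decrease steps, its proof rewrites the iteration as an inexact proximal method and invokes a convergence theorem of [3]. For null steps, it introduces two auxiliary functions $P,Q$, estimates the distance between consecutive trial points, and bounds the model error through the subgradients. It then proves convergence to the proximal point of the center, and finally identifies that point with the center. The quantitative analyses of the exact quadratic method [5, 11] also combine a gain in the model value with a bound on subgradients or their variation. They yield rates, which we do not seek.

Our proof works only with the aggregate cutting plane, for which the trial point is an *exact* proximal minimizer. For null steps, we pass to the limit in these planes before estimating anything. Two consecutive trial points then tend to minimizers of the same strictly convex function, so their limits agree. A reflection identity shows that the limit plane touches $f$, and the failed test forces it to be horizontal. We need no modulus of convexity, no subgradient bound, no proximal point of $f$, and no outside convergence theorem.

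Two ideas are borrowed. The use of increasing subproblem values to control consecutive points when cuts are dropped goes back to Topkis [15] and Eaves and Zangwill [6], and is standard for bundle methods [1, 4, 8, 10]. The Fejér argument that ends Section 4.1 is the one in [3, 4].

One hypothesis needs comment. The proof of [8, Lemma 4.6(v)] uses the level-boundedness of $Q(x,\cdot)$, which is not among the assumptions listed there. We assume a consequence of it, called (L), which holds for all the distances exhibited in [8]. This is our only assumption on the distance beyond those listed in [8], and it cannot be omitted.

Sections 2 and 3 describe the algorithm and the distances. Section 4 contains the whole convergence proof. Section 5 treats primal recovery, Section 6 gives the counterexample without (L), and Section 7 concludes.

We write $\nabla_1d$ and $\partial_1 d$ for the gradient and subdifferential of $d$ in its first argument. A function is *level-bounded* if its sublevel sets are bounded. Affine functions converge when their coefficients do. We use two elementary facts. First, $f$ is continuous on $X$. Second, a sequence that is bounded below and satisfies $a_{k+1}\le a_k+\epsilon_k$, with $\epsilon_k\ge0$ summable, converges. Finiteness of $f$ on $X$ is implicit in [8], where $\partial f$ is assumed bounded on bounded subsets of $X$, because subgradients are unbounded near any boundary point of $\operatorname{dom}f$.

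## 2. Algorithm

At a point $y^k\in X$, the oracle returns an affine function $c_k$, called a cut, with
$$c_k\le f,\qquad c_k(y^k)\ge f(y^k)-\eta_k. \tag{2.1}$$
The model is $\varphi^k=\max_{i\in I_k}c_i$, where $I_k$ is finite. Given the center $x^k\in X$, the approximate model minimization returns a trial point $y^{k+1}\in X$ and convex weights $(\theta^k_i)_{i\in I_k}$. Their *aggregate plane* $\ell_k=\sum_i\theta_i^kc_i$ satisfies
$$\nabla\ell_k+\lambda_k^{-1}\nabla_1d(y^{k+1},x^k)=0,\qquad \varphi^k(y^{k+1})\le\ell_k(y^{k+1})+\gamma_k. \tag{2.2}$$
These are conditions (2.4) and (2.8) of [8]. As there, we study runs in which such points are returned.

Let $F_k$ be the stored approximation of $f(x^k)$. Put $\sigma_k=f(x^k)-F_k$ and $\delta_k=F_k-\varphi^k(y^{k+1})$. The descent test $F_k-c_{k+1}(y^{k+1})\ge m\delta_k$ can be written as
$$c_{k+1}(y^{k+1})\le(1-m)F_k+m\varphi^k(y^{k+1}). \tag{2.3}$$

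**Algorithm 1** (DIIPBM [8]).

- **Step 0.** Fix $m\in(0,1)$, $0<\lambda_L\le\lambda_0\le\lambda_U$, an integer $c_{\max}\ge1$ and $\epsilon_{opt}\ge 0$. Call the oracle at $y^0=x^0\in X$. Put $F_0=c_0(x^0)$, $I_0=\{0\}$ and $k=0$.
- **Step 1.** Find $y^{k+1}$ and $\theta^k$ satisfying (2.2).
- **Step 2.** Call the oracle at $y^{k+1}$.
- **Step 3.** If (2.3) holds, put $x^{k+1}=y^{k+1}$ and $F_{k+1}=c_{k+1}(y^{k+1})$, and choose $\lambda_{k+1}\in[\lambda_L,\lambda_U]$ (decrease step). Otherwise leave $x^k,F_k,\lambda_k$ unchanged (null step).
- **Step 4.** When the number of consecutive null steps reaches $c_{\max}$, call the oracle exactly at the center and put $F_{k+1}=f(x^{k+1})$. The resulting cut may join the bundle.
- **Step 5.** Stop if $\|y^{k+1}-x^k\|$, $|\delta_k|$, $\gamma_k$ and $\sigma_k$ are all at most $\epsilon_{opt}$.
- **Step 6.** Choose $I_{k+1}\supseteq\{i:\theta^k_i>0\}\cup\{k+1\}$, increase $k$, and return to Step 1.

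The error $\sigma_k$ at the center is also denoted by $\eta_k$ in [8]; we keep the two apart. The errors are nonnegative and satisfy

**(A1)** $\sum_k\eta_k<\infty$;  **(A2)** $\sum_k\gamma_k<\infty$.

By construction,
$$F_k\le f(x^k),\qquad \ell_k\le\varphi^k\le f,\qquad \max\{\ell_{k-1},c_k\}\le\varphi^k. \tag{2.4}$$

## 3. Interior proximal distances

The stabilizer $d:\mathbb R^n\times X\to[0,+\infty]$ comes with a companion $H:\overline X\times X\to[0,+\infty)$. Following [3, 8], we assume the properties below for all $x,y\in X$ and $z\in\overline X$.

- **(P1)** $d(\cdot,x)$ is proper, lsc and convex, and is strictly convex and $C^1$ on $X$.
- **(P2)** $\operatorname{dom}d(\cdot,x)\subset\overline X$ and $\operatorname{dom}\partial_1d(\cdot,x)=X$.
- **(P3)** $d(\cdot,x)$ is level-bounded.
- **(P4)** $d(x,x)=0$.
- **(P5)** $H(x,x)=0$.
- **(P6)** $\langle z-y,\nabla_1d(y,x)\rangle\le H(z,x)-H(z,y)$.
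- **(P7)** $H(z,\cdot)$ is level-bounded.
- **(P8)** A bounded sequence $\{x^k\}\subset X$ tends to $z$ if and only if $H(z,x^k)\to0$.

Since $x$ minimizes $d(\cdot,x)$, we have $\nabla_1d(x,x)=0$. Our remaining assumption is the following.

- **(L)** For each $x\in X$, the function $B(x,y):=\langle\nabla_1d(y,x),y-x\rangle-d(y,x)$ is level-bounded in $y\in X$.

For comparison, [8] postulates nonnegative functions $P,Q$ with the following properties, none of which we use in Section 4.

- **(AD1)** $P(z,x)-P(y,x)\ge\langle z-y,\nabla_1d(y,x)\rangle+Q(z,y)$ for $x,y,z\in X$.
- **(AD2)** For bounded $\{x^k\}\subset X$, $Q(x^k,x^{k+1})\to0$ implies $x^{k+1}-x^k\to0$.
- **(AD3)** Property (P8) holds with $Q$ in place of $H$.

**Lemma 3.1.** *If (P1), (P4) and (AD1) hold, then $B\ge Q$ on $X\times X$. Hence (L) holds whenever every $Q(x,\cdot)$ is level-bounded.*

*Proof.* Applying (AD1) in both directions gives
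$$\langle z-y,\nabla_1d(y,x)\rangle\le P(z,x)-P(y,x)\le\langle z-y,\nabla_1d(z,x)\rangle .$$
As $\nabla_1d(\cdot,x)$ is continuous, it is the gradient of $P(\cdot,x)$ on $X$. So $P$ may be replaced by $d$ in (AD1). Now take $z=x$. ∎

For a Bregman distance $d=D_h$ we have $B=D_h$, and (L) is part of the definition of a Bregman function. If $d(\cdot,x)$ is $\mu$-strongly convex, as the quadratic distance and the regularized $\varphi$-divergences are, then $B(x,y)\ge\frac\mu2\|x-y\|^2$. This covers the examples of [8, Section 3].

## 4. Convergence

Throughout this section, (P1)–(P8), (L), (A1) and (A2) hold, and $\epsilon_{opt}=0$. A run falls into one of three cases.

- **Case 1.** There are infinitely many decrease steps.
- **Case 2.** The run is infinite, and all steps from some index on are null.
- **Case 3.** The run stops.

Put $\psi_k=\lambda_k^{-1}d(\cdot,x^k)$. By (2.2), the point $y^{k+1}$ minimizes $\ell_k+\psi_k$ exactly. Therefore
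$$v_k:=\min(\ell_k+\psi_k)=\ell_k(y^{k+1})+\psi_k(y^{k+1})\le\ell_k(x^k)\le f(x^k). \tag{4.1}$$
In particular, $\Delta_k:=f(x^k)-\ell_k(y^{k+1})\ge0$.

### 4.1. Decrease step

Let $K$ be the set of indices of decrease steps.

**Theorem 4.1.** *In Case 1, $\{x^k\}$ converges to a solution of (1.1), and $\sum_{k\in K}\Delta_k<\infty$.*

*Proof.* For $k\in K$, inserting (2.1), (2.2) and $F_k\le f(x^k)$ into the test (2.3) gives
$$m\Delta_k\le f(x^k)-f(x^{k+1})+\eta_{k+1}+m\gamma_k .$$
The center is unchanged for $k\notin K$, so the values of $f$ telescope. Since $f(x^k)\ge f^*$, we obtain $\sum_K\Delta_k<\infty$.

Let $z$ be any solution and let $k\in K$. By (P6) and (2.2),
$$H(z,x^{k+1})-H(z,x^k)\le\lambda_k\big(\ell_k(z)-\ell_k(x^{k+1})\big)\le\lambda_U\Delta_k-\lambda_L\big(f(x^k)-f^*\big).$$
Hence $H(z,x^k)$ converges and $\sum_K(f(x^k)-f^*)<\infty$.

By (P7), $\{x^k\}$ is bounded. A cluster point $\bar x$ of $\{x^k\}_{k\in K}$ is a solution, because $f$ is lsc. So $H(\bar x,x^k)$ converges, and by (P8) it tends to $0$ along a subsequence. Its limit is therefore $0$, and (P8) gives $x^k\to\bar x$. ∎

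### 4.2. Null step

**Theorem 4.2.** *In Case 2, the last center $x$ solves (1.1), $y^k\to x$, and $\ell_k$ tends to the constant function $f(x)$.*

*Proof.* For large $k$ we have $x^k=x$, $\lambda_k=\lambda$, $\psi_k=\psi$ and, by Step 4, $F_k=f(x)$. Relations (2.2) and (2.4), and the failure of (2.3) at iteration $k-1$, give
$$\max\{\ell_{k-1},c_k\}(y^{k+1})+\psi(y^{k+1})\le v_k+\gamma_k, \tag{4.2}$$
$$f(y^k)>(1-m)f(x)+m\,\ell_{k-1}(y^k). \tag{4.3}$$

*Compactness.* By (4.2), $v_{k-1}\le v_k+\gamma_k$. Since $v_k\le f(x)$, the values $v_k$ converge to a finite limit $v$. By (2.2),
$$B(x,y^{k+1})=\lambda(\ell_k(x)-v_k)\le\lambda(f(x)-v_k),$$
so $\{y^k\}$ is bounded by (L). The planes $\ell_k$ satisfy $\ell_k(x)\ge v_k$ and lie below $f$, which is bounded on a ball around $x$. So their coefficients are bounded too.

Let $(\ell,y,y')$ be any cluster point of $(\ell_{k-1},y^k,y^{k+1})$, and take all limits below along the corresponding subsequence. Since $\ell\le f$, it suffices to prove that $y=x$ and $\ell\equiv f(x)$.

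*The two limit points agree.* From $\ell_{k-1}+\psi\ge v_{k-1}$ we get $\ell+\psi\ge v$. As $\psi$ is lsc, $\ell+\psi$ is at most $v$ at $y$ by (4.1), and at $y'$ by (4.2). Thus both points minimize $\ell+\psi$. A minimizer lies in $X$ by (P2) and is unique by (P1). Hence $y=y'\in X$ and $\ell(y)+\psi(y)=v$.

*The limit plane is horizontal.* Reflect $y^{k+1}$ through $y^k$. Since $c_k$ is affine and $f$ is continuous at $y$, (2.1) gives
$$c_k(y^{k+1})=2c_k(y^k)-c_k(2y^k-y^{k+1})\ge2f(y^k)-2\eta_k-f(2y^k-y^{k+1})\longrightarrow f(y).$$
In the limit, (4.2) and (4.3) therefore read
$$\ell(y)\ge f(y)\ge(1-m)f(x)+m\,\ell(y),$$
so $\ell(y)\ge f(x)$. Then
$$\ell(x)+\psi(x)\le f(x)\le\ell(y)+\psi(y),$$
so $x$ also minimizes $\ell+\psi$. Hence $y=x$ and $\nabla\ell=-\nabla\psi(x)=0$, and $\ell\equiv f(x)$. ∎

### 4.3. Finite step

**Proposition 4.3.** *In Case 3, the center $x^k$ at which the run stops solves (1.1). The four quantities of Step 5 tend to $0$ along $K$ in Case 1, and along all indices in Case 2.*

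*Proof.* By (2.2) and (2.4),
$$\Delta_k-\gamma_k\le\delta_k+\sigma_k\le\Delta_k. \tag{4.4}$$
In Case 3, $y^{k+1}=x^k$ gives $\nabla\ell_k=0$, and (4.4) gives $\Delta_k=0$. Thus $f\ge\ell_k\equiv f(x^k)$.

In the other cases, Theorems 4.1 and 4.2 give $y^{k+1}-x^k\to0$ and $\Delta_k\to0$ along the stated indices. In Case 1, $0\le\sigma_k\le\eta_j\to0$, where $y^j$ is the trial point that became the center $x^k$. In Case 2, $\sigma_k=0$ eventually. Now (4.4) gives $\delta_k\to0$. ∎

## 5. Application to Lagrange relaxation

Consider maximizing a concave function $p(z)$ over a convex set $Z$, subject to $u_I(z)\le0$ and $u_E(z)=0$, with $u_I$ convex and $u_E$ affine. Put $u=(u_I,u_E)$ and
$$X=\mathbb R^{n_I}_{++}\times\mathbb R^{n_E},\qquad f(x)=\sup_{z\in Z}\{p(z)-\langle x,u(z)\rangle\}.$$
We assume that $f$ is finite on $X$ and attains its minimum on $\overline X$. The cuts are $c_i(x)=p(\hat z^i)-\langle x,u(\hat z^i)\rangle$ with $\hat z^i\in Z$, and the recovered primal point is $z^k=\sum_i\theta^k_i\hat z^i$.

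Let $x^*$ be the limit of the centers, and let $J$ be the set of inequality indices $j$ with $x^*_j=0$. In Case 1 we impose conditions (AL1) and (AL2) of [8], which together state the following.

- **(AL)** Along $K$, the component $\nabla_1d(x^{k+1},x^k)_j$ has nonpositive upper limit if $j\in J$, and tends to $0$ if $j\notin J$.

**Theorem 5.1** ([8, Theorem 5.2]). *Let the assumptions of Section 4 hold. Take limits along $K$ in Case 1, assuming (AL), and along all indices in Case 2. Then*
$$\limsup u_I(z^k)\le0,\qquad u_E(z^k)\to0,\qquad\liminf p(z^k)\ge f^* .$$
*By weak duality, $f^*$ is at least the primal optimal value.*

*Proof.* Put $s^k=\nabla\ell_k$. By (2.2) and (AL), or by Theorem 4.2, we have $\liminf s^k_j\ge0$ for $j\in J$, and $s^k_j\to0$ otherwise. Convexity gives $u_I(z^k)\le-s^k_I$ and $u_E(z^k)=-s^k_E$, which proves the first two claims. Concavity gives
$$p(z^k)\ge\ell_k(0)\ge f^*-\Delta_k-\langle s^k,y^{k+1}\rangle .$$
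Since $\Delta_k\to0$ and $y^{k+1}\to x^*$, it remains to show that $s^k_j$ is bounded for $j\in J$.

Let $w\in X$ be obtained from $x^*$ by setting the coordinates in $J$ equal to $1$. Then
$$\sum_j s^k_j(w_j-y_j^{k+1})=\ell_k(w)-\ell_k(y^{k+1})\le f(w)-f^*+\Delta_k .$$
Each summand is bounded below, hence also above. As $w_j-y_j^{k+1}\to1$ for $j\in J$, the claim follows. ∎

## 6. The level-boundedness condition cannot be omitted

This section is not needed for the proofs above.

**Proposition 6.1.** *There are a distance on $X=\mathbb R^3_{++}$ satisfying (P1)–(P8) and (AD1)–(AD3), a convex function $f:\mathbb R^3\to\mathbb R$ with a minimizer in $X$, and a run of Algorithm 1 satisfying (A1) and (A2), with the following behavior. All steps after the first are null, the last center is not optimal, and $\|y^k\|\to\infty$.*

*Proof. The distance.* Let $h$ be the continuous function on $[0,\infty)$ with $h(1)=0$ and
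$$h'(t)=\log t\quad(0<t\le e),\qquad h'(t)=\tfrac32-\tfrac{e^2}{2t^2}\quad(t\ge e),$$
extended by $+\infty$ to $t<0$. It is strictly convex, and $1-1/t\le h'(t)\le\log t$. Put
$$Q(y,x)=\sum_j\big[h(y_j)-h(x_j)-h'(x_j)(y_j-x_j)\big],$$
$$P(y,x)=d(y,x)=Q(y,x)+\sum_jx_jh(y_j/x_j),$$
$$H(z,x)=Q(z,x)+\sum_j\big[z_j\log(z_j/x_j)-z_j+x_j\big].$$

Properties (P1)–(P5) and (P7) are immediate. The bounds on $h'$ give
$$(z_j-y_j)h'(y_j/x_j)\le z_j\log(y_j/x_j)-y_j+x_j,$$
and adding the three-point identity for $Q$ yields (P6). The same identity and the convexity of $d(\cdot,x)-Q(\cdot,x)$ yield (AD1).

Next,
$$Q(y,x)\ge\sum_j\big[h(y_j)+h(x_j)-2h\big(\tfrac{x_j+y_j}2\big)\big].$$
The right side is continuous on $\overline X\times\overline X$ and vanishes only when $x=y$. This gives (AD2) and the "if" parts of (P8) and (AD3). The "only if" parts follow from continuity and from $t\log t\to0$ as $t\downarrow0$.

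*The objective.* For $k\ge1$ and $j=1,2,3$, put
$$w^k_j=2^k\,10^{(j+k)\bmod3},\qquad a_k(z)=2^{k+2}\sum_j\frac{z_j}{(w^{k+1}_j)^2}-60 .$$
Direct computation gives $a_k(w^i)=2^{i-k}\rho-60$, where $\rho$ equals $100.011$, $1.11$ or $11.0001$ according as $i-k\equiv0$, $1$ or $2\pmod3$. Hence
$$a_k(w^k)>0,\qquad a_k(w^i)<0\quad(i\le k+2,\ i\ne k),\qquad a_k(z)\le2^{-k}\|z\|_1-60. \tag{6.1}$$

Let $c_0(z)=\frac32(4-z_1-z_2-z_3)$ and $c_k=c_0+A_ka_k$. Choose the constants $A_k\ge1$ successively, so large that
$$c_k(w^k)\ge\max\{2,c_0(w^k),\dots,c_{k-1}(w^k)\}.$$
Define $f=\max\{0,\sup_{k\ge0}c_k\}$. By (6.1), the supremum is locally a finite maximum, so $f$ is finite and convex. Also by (6.1), $f(w^k)=c_k(w^k)\ge2$, and $f=\max\{0,c_0\}$ where $\|z\|_1<120$. With $\mathbf 1=(1,1,1)$, we get
$$f(\mathbf 1)=\tfrac32>0=f(2,1,1)=\min f .$$

*The run.* Start at $x^0=\frac12\mathbf 1$ with the exact cut $c_0$ and $\lambda_0=\frac43\log2$. Then (2.2) holds with $y^1=\mathbf 1$ and $\gamma_0=0$. At $y^1$, let the oracle return $c_1$, with the finite error $\eta_1=f(\mathbf 1)-c_1(\mathbf 1)$. Since $c_1(\mathbf 1)<c_0(\mathbf 1)<F_0$, this is a decrease step.

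For $k\ge1$, take
$$x^k=\mathbf 1,\qquad\lambda_k=2,\qquad I_k=\{0,k-1,k\},\qquad y^{k+1}=w^{k+1},\qquad\ell_k=c_0+e^22^{-k-3}a_k ,$$
and let the oracle return the exact cut $c_{k+1}$ at $y^{k+1}$. The plane $\ell_k$ is a convex combination of $c_0$ and $c_k$, so Step 6 is respected. Moreover,
$$(\nabla\ell_k)_j=-h'(w^{k+1}_j)=-\tfrac12\nabla_1d(w^{k+1},\mathbf 1)_j .$$
By (6.1), $\varphi^k(y^{k+1})=c_0(y^{k+1})<0$. Since $a_k(y^{k+1})>-60$, (2.2) holds with the summable errors $\gamma_k=60e^22^{-k-3}$.

Finally, the left side of (2.3) is at least $2$ and its right side is at most $\frac32$, so the step is null. The exact evaluation in Step 4 merely returns $c_0$ again. ∎

## 7. Conclusions and further research

With summable errors, a solvable problem and a distance satisfying (P1)–(P8) and (L), the convergence of the doubly inexact method follows from two short arguments about the aggregate plane. The auxiliary functions $P,Q$ and the subgradient bound of [8] are unnecessary. The level-boundedness used in its proof cannot simply be deleted.

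The compactness argument gives no bound on the length of a run of null steps. It would be useful to know which quantitative forms of (P1) and (L) yield rates like those of [5, 11] in the doubly inexact setting.

## References

1. A. Auslender, *Numerical methods for nondifferentiable convex optimization*, Math. Programming Stud., 30 (1987), pp. 102–126.
2. A. Auslender and M. Teboulle, *Interior gradient and epsilon-subgradient descent methods for constrained convex minimization*, Math. Oper. Res., 29 (2004), pp. 1–26.
3. A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim., 16 (2006), pp. 697–725.
4. R. Correa and C. Lemaréchal, *Convergence of some algorithms for convex minimization*, Math. Programming, 62 (1993), pp. 261–275.
5. M. Díaz and B. Grimmer, *Optimal convergence rates for the proximal bundle method*, SIAM J. Optim., 33 (2023), pp. 424–454.
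6. B. C. Eaves and W. I. Zangwill, *Generalized cutting plane algorithms*, SIAM J. Control, 9 (1971), pp. 529–542.
7. A. Frangioni, *Generalized bundle methods*, SIAM J. Optim., 13 (2002), pp. 117–156.
8. K. Harada, *A doubly inexact interior proximal bundle method for convex optimization*, manuscript.
9. K. C. Kiwiel, *Approximations in proximal bundle methods and decomposition of convex programs*, J. Optim. Theory Appl., 84 (1995), pp. 529–548.
10. K. C. Kiwiel, *A bundle Bregman proximal method for convex nondifferentiable minimization*, Math. Program., 85 (1999), pp. 241–258.
11. F.-Y. Liao and Y. Zheng, *Revisiting proximal bundle methods: improved rates under Hölder smoothness*, arXiv:2609.15806, 2026.
12. T. T. V. Nguyen, V. H. Nguyen, and J.-J. Strodiot, *A bundle interior proximal method for solving convex minimization problems*, J. Convex Anal., 12 (2005), pp. 95–111.
13. W. de Oliveira, C. Sagastizábal, and C. Lemaréchal, *Convex proximal bundle methods in depth: a unified analysis for inexact oracles*, Math. Program., 148 (2014), pp. 241–277.
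14. M. V. Solodov, *On approximations with finite precision in bundle methods for nonsmooth optimization*, J. Optim. Theory Appl., 119 (2003), pp. 151–165.
15. D. M. Topkis, *Cutting-plane methods without nested constraint sets*, Oper. Res., 18 (1970), pp. 404–413.
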